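# An $\ell_p$ Oracle Inequality for Periodic Multiple-Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-kernel regression with generalized total-variation (gTV) regularization fits data by kernels with free centers and an $\ell_1$ penalty on the coefficients. The underlying dictionary is fully coherent, which closes the usual route to fast rates for the LASSO. We show that shift invariance can replace incoherence. We consider least squares on the $d$-dimensional torus, with $M$ quasi-uniform samples and sub-Gaussian noise. The kernels are localized, sufficiently smooth and $L_2$-scaled, and they include a low-pass kernel at every dyadic width down to the sampling scale. For $d/(d+2)<p<1$ and $\lambda$ above a multiple of the noise level, we prove that the convex estimator competes with every bounded kernel expansion at the price $\lambda^{2-p}\sum_i|a_i|^p$. The centers need not be separated, and the constants do not depend on the number of kernels. The exponent $d/(d+2)$ is sharp for this class of kernel families, while special families with a continuum of widths reach any $p>0$. As a consequence, the clipped estimator adapts to Besov smoothness, at the minimax rate up to a logarithm, over a range that we specify.

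**Keywords:** Multiple-kernel regression, generalized total variation, oracle inequality, coherent dictionaries, adaptive estimation.

## 1. Introduction

Kernel methods estimate a function $f$ from noisy values $y_m=f(x_m)+\epsilon_m$, $m=1,\dots,M$, by a combination of shifted kernels. In the scheme of Aziznejad and Unser (2021), one selects $N$ kernels, which are the Green's functions of operators $\mathrm L_1,\dots,\mathrm L_N$. With the quadratic loss, one then solves

$$
\min_{f_1,\dots,f_N}\ \frac1{2M}\sum_{m=1}^M\Big(y_m-\sum_{n=1}^Nf_n(x_m)\Big)^2+\lambda\sum_{n=1}^N\|\mathrm L_nf_n\|_{\mathcal M}. \tag{1}
$$

Their representer theorem, which builds on Fisher and Jerome (1975) and Unser et al. (2017), provides a solution made of at most $M$ kernels. The centers are free, and the penalty is the $\ell_1$ norm of the coefficients.

The appeal of (1) is that one can offer many kernels and let the penalty find the right width at each location. Multiscale kernel LASSO methods are used for this purpose in practice (Avesani et al., 2026). A representer theorem does not tell us whether this works. If $f$ is close to a sparse kernel expansion, does the estimator benefit from that sparsity?

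### 1.1 Rates for $\ell_1$ Regularization

Let $\lambda$ be of the order of the noise level $\sqrt{\log M/M}$. In an orthonormal basis, the squared error of soft thresholding is at most of order $\lambda^{2-p}\sum_i|a_i|^p$, for every $p\in(0,1]$. This inequality underlies the adaptivity of wavelet methods (Donoho and Johnstone, 1998; Cohen et al., 2001).

For general dictionaries, the guarantee available to basis pursuit (Chen et al., 1998) is the case $p=1$. It gives the slow rate $M^{-1/2}$, up to logarithms (Massart and Meynet, 2010; see also Barron et al., 2008, and Bach, 2017). Dalalyan et al. (2017) showed that this rate cannot be improved in general, even for a target with two terms.

Faster rates are known under coherence or restricted-eigenvalue conditions (Bunea et al., 2007; Bickel et al., 2009) and, off the grid, under separation conditions (Tang et al., 2015). They are also known for a single operator, with $\lambda$ tuned to the smoothness class (Mammen and van de Geer, 1997), and for piecewise-constant signals (Dalalyan et al., 2017). None of these results gives $p<1$ for kernels of many widths. Such a dictionary has correlations arbitrarily close to one, and a wide kernel can be rebuilt from narrow ones. Its approximation power is well understood (Meyer, 1992; Hangelbroek and Ron, 2010), but this says nothing about the expansion that the $\ell_1$ penalty selects.

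### 1.2 Toward Fast Rates without Incoherence

In this paper, we derive fast rates from the two features that define (1): free centers and multiple kernels. We work on the torus, with quasi-uniform samples and sub-Gaussian noise. The kernels form a *multiscale family*: they are localized, $L_2$-scaled, of smoothness $s>d$, and include a low-pass kernel at each dyadic width. The parameter $\lambda$ exceeds a constant multiple of the noise level. Our contributions are as follows.

- **An $\ell_p$ oracle inequality.** Let $\max\{\frac d{d+2},\frac{2d}{2s+d}\}<p<1$. With high probability, every solution $f_\lambda$ satisfies
$$\|f_\lambda-f\|_X^2\le C\Big(\|f-f_*\|_X^2+\lambda^{2-p}\sum_i|a_i|^p\Big)$$
for all bounded kernel expansions $f_*$ with coefficients $a_i$. Here, $\|\cdot\|_X$ is the empirical norm (Theorem 8).
- **Sharpness.** There is a multiscale family of smooth kernels for which the inequality fails for every $p<d/(d+2)$, although the target is a single kernel (Theorem 10).
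- **Kernels for every exponent.** For each $p\in(0,1)$, the inequality holds for an explicit family of positive-definite kernels with a continuum of widths (Proposition 12).
- **Adaptivity.** Fix $t_0<d/2+2$. With $O(\log M)$ Gaussian kernels and one value of $\lambda$, the clipped estimator attains the rate $(\log M/M)^{2t/(2t+d)}$ for all $t\le t_0$. This holds for bounded functions in Besov balls $B^t_{u,\infty}$ with $1/u<t/d+1/2$ (Corollary 9).

For instance, take $d=1$ and a target that is a fixed sum of Gaussians from the family. The guaranteed rate improves from $M^{-1/2}$ to $M^{-\alpha}$ for any $\alpha<5/6$, however close the centers are.

The proof rests on one observation. An average of shifts of a kernel never costs more than the kernel, and a wide average costs much less. We turn it into a spatially adaptive smoothing operator that contracts the gTV norm. This operator takes over the role of the projection onto the support in the analysis of decomposable penalties (Negahban et al., 2012). The weights that we use are related in spirit to the weighted compatibility factors of Dalalyan et al. (2017). Testing a variational inequality against averaged shifts is classical in regularity theory (Frehse, 1971).

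Section 2 fixes the notation, and Section 3 introduces the kernel families. We state the contraction theorem in Section 4 and the main results in Section 5. Section 6 gives examples. The longer proofs are in the appendices.

## 2. Preliminaries and Notations

Functions are real-valued and defined on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $|x|$ is the distance to the origin. The Fourier basis is $\mathrm e^{2\pi\mathrm i\,\omega\cdot x}$, $\omega\in\mathbb Z^d$. A function has *degree at most* $\Omega$ if its Fourier coefficients vanish for $|\omega|>\Omega$.

If $G$ is the Fourier transform of $u\in L_1(\mathbb R^d)$, we set $\|G\|_{\mathcal A}=\|u\|_{L_1}$. The multiplier with symbol $G(2^{-j}\omega)$ is

$$
G(2^{-j}\mathrm D)\varphi=\int_{\mathbb R^d}u(v)\,\varphi(\cdot-2^{-j}v)\,\mathrm dv. \tag{2}
$$

Fix a smooth radial function $0\le\chi\le1$, equal to $1$ for $|\omega|\le1/2$ and to $0$ for $|\omega|\ge1$. Let $\Pi_j=\chi(2^{-j}\mathrm D)$, with convolution kernel $\pi_j$. Let $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j\ge1$.

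The finest scale is $h=2^{-J}$. We make two assumptions on the data.

- **(D)** Each dyadic cube $I$ of side $h$ contains between $c_1Mh^d$ and $c_2Mh^d$ of the points $x_m$, where $c_1>0$. Moreover, $Mh^d\ge\log M$.
- **(N)** The $\epsilon_m$ are independent and satisfy $\mathbb E\,\mathrm e^{\xi\epsilon_m}\le \mathrm e^{\sigma^2\xi^2/2}$ for all $\xi\in\mathbb R$, where $\sigma>0$.

The *noise level* is $\lambda_0=\sigma h^{d/2}$. It is of order $\sigma\sqrt{\log M/M}$ when $Mh^d$ is of order $\log M$.

We write $\langle\varphi,\psi\rangle_X=\frac1M\sum_m\varphi(x_m)\psi(x_m)$, with norm $\|\cdot\|_X$. Besides the $L_q$ norms $\|\cdot\|_q$, we use

$$
\|\varphi\|_*=h^d\sum_I\sup_I|\varphi|,\qquad
\|\varphi\|_{\mathcal B}=\sum_{j\ge0}v_j\|\Delta_j\varphi\|_1,\qquad v_j=2^{jd/2}\max\{1,2^{(j-J)d/2}\}.
$$

By (D), $\frac1M\sum_m|\varphi(x_m)|\le c_2\|\varphi\|_*$. Since the $v_j$ grow geometrically,

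$$
\|\varphi\|_{\mathcal B}\lesssim v_j\|\varphi\|_1\quad\text{if $\varphi$ has degree at most }2^j. \tag{3}
$$

We fix $s>d$, $b\ge4$ and $C_0>0$. The following notion is a variant of that of Frazier and Jawerth (1990).

**Definition 1 (Molecule).** A continuous function $\psi$ is a molecule of level $n\in\{0,\dots,J\}$ and center $z$ if, for all $j\ge0$,

$$
\int_{\mathbb T^d}|\Delta_j\psi(x)|\,\big(1+2^{\min(j,n)}|x-z|\big)^b\,\mathrm dx\le C_0\,2^{-nd/2}\,2^{-s(j-n)_+}. \tag{4}
$$

Summing over $j$ gives $\|\psi\|_{\mathcal B}\lesssim1$. Two further facts follow from (2) and the inequality $1+|x+y|\le(1+|x|)(1+|y|)$.

First, $\Pi_i\psi$ is a molecule up to a constant factor. Second, let $G$ be smooth and compactly supported, and suppose that it vanishes near the origin or that $j=0$. Then $G(2^{-j}\mathrm D)\psi$ involves only boundedly many blocks $\Delta_i\psi$. It therefore obeys the bound (4), up to a factor that depends on $G$.

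The constants in $\lesssim$ never depend on $M$, $J$, $\lambda$, $f$, or the number of kernels. They may depend on $d,s,b,C_0,c_1,c_2$ and on the following objects introduced below: the profile $k_0$, the filters, the exponents, and the ratio $H/\sigma$. We always assume that $J$ exceeds a constant of the same kind.

## 3. Multiscale Kernel Families

**Definition 2 (Multiscale family).** A multiscale family consists, for each $J$, of a compact set $\mathcal K\subset C(\mathbb T^d)$ and a Borel map $n:\mathcal K\to\{0,\dots,J\}$ with two properties.

1. Each $\kappa\in\mathcal K$ is a molecule of level $n(\kappa)$ and center $0$.
2. For $n=0,\dots,J$, the set $\mathcal K$ contains the periodization of $2^{nd/2}k_0(2^n\cdot)$. Here, $k_0\in L_1(\mathbb R^d)$ is a fixed function with $\int k_0\ne0$.

For a finite signed measure $\mu$ on $\mathcal K\times\mathbb T^d$, let $\mathrm K\mu=\int\kappa(\cdot-z)\,\mathrm d\mu(\kappa,z)$. We study

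$$
\mu_\lambda\in\arg\min_\mu\ \tfrac12\|y-\mathrm K\mu\|_X^2+\lambda\|\mu\|_{\mathcal M},\qquad f_\lambda=\mathrm K\mu_\lambda. \tag{5}
$$

Minimizers exist by weak* compactness, and our results hold for all of them. When $\mathcal K$ is a finite set of Green's functions, (5) is the periodic form of (1); see Fageot and Simeoni (2020) for the periodic theory.

Let $\mathrm{gTV}(\varphi)=\inf\{\|\mu\|_{\mathcal M}:\mathrm K\mu=\varphi\}$. Because the centers are free, (2) gives

$$
\mathrm{gTV}\big(G(2^{-j}\mathrm D)\varphi\big)\le\|G\|_{\mathcal A}\,\mathrm{gTV}(\varphi). \tag{6}
$$

The next proposition collects the basic estimates. It is proved in Appendix A.

**Proposition 3.** There is an integer $j_0\ge3$, which depends only on $d$ and $k_0$, such that the following holds with $J_0=J-j_0$.

**(a)** If $\varphi$ has degree at most $2^{J_0}$, then $\mathrm{gTV}(\varphi)\lesssim\|\varphi\|_{\mathcal B}$.

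**(b)** Under (D), there is a linear operator $\mathrm R$ such that $\|\mathrm R\varphi\|_2\lesssim\|\varphi\|_X$. Moreover, every molecule $\psi$ of level $n$ satisfies

$$
\|\psi-\Pi_{J_0-1}\psi\|_*+\|\psi-\mathrm R\psi\|_1\lesssim h^{d/2}\,2^{-(s-d/2)(J-n)}. \tag{7}
$$

**(c)** Under (D) and (N), with probability at least $1-1/M$, we have $|\langle\epsilon,\varphi\rangle_X|\lesssim\lambda_0\|\varphi\|_{\mathcal B}$ for all continuous $\varphi$.

We also need low-pass filters that are flat near the origin and barely increase the cost of a kernel.

**Definition 4 (Order).** Let $r\ge1$ be an integer with $2r+2\le b$, and set $\rho=\min\{2r,s-d/2\}$. The family has order $r$ if there is a constant $C_1$ with the following property. For all $0<\beta'<\rho$ and $\delta>0$, there is a smooth, real, even function $F$ that does not depend on $J$, is supported in the unit ball, equals $1$ near the origin, and satisfies $\|F\|_{\mathcal A}\le C_1$ and

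$$
\mathrm{gTV}\big(F(2^{-j}\mathrm D)\kappa\big)\le1+\delta\,2^{-\beta'(j-n(\kappa))_+}\qquad(\kappa\in\mathcal K,\ 0\le j\le J_0). \tag{8}
$$

**Proposition 5.** Every multiscale family has order $1$, with filters that depend only on $d,s,C_0,k_0,\beta'$ and $\delta$.

**Proof** Let $S$ be a smooth function whose Taylor expansion at the origin is $1+O(|\omega|^{2r})$. For $L\ge2$, set $G=(1-S)\chi(2^L\cdot)$. We claim that, for $\kappa$ of level $n$ and $j\le J_0$,

$$
\|G\|_{\mathcal A}\lesssim2^{-2rL},\qquad \mathrm{gTV}\big(G(2^{-j}\mathrm D)\kappa\big)\lesssim2^{-(2r-\beta')L}\,2^{-\beta'(j-n)_+}, \tag{9}
$$

with constants that depend on $S$ but not on $L$.

For $\ell\ge0$, each derivative of $(1-S(2^{-\ell}\cdot))\chi$ is $O(2^{-2r\ell})$, and hence so is its $\mathcal A$-norm. The $\mathcal A$-norm is invariant under dilation, which gives the first bound. It also gives

$$\|G(2^{-j}\mathrm D)\Delta_i\kappa\|_1\lesssim2^{-2r(j-i)}\|\Delta_i\kappa\|_1,$$

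where the left-hand side vanishes unless $i\le j-L+1$. By Proposition 3(a), (4), and $\beta'<s-d/2$,

$$
\mathrm{gTV}\big(G(2^{-j}\mathrm D)\kappa\big)\lesssim\sum_{0\le i\le j-L+1}2^{-2r(j-i)}\,2^{-\beta'(i-n)_+}.
$$

Since $(j-n)_+\le(j-i)+(i-n)_+$, the second bound in (9) follows.

Now let $r=1$. Take for $S$ the normalized autocorrelation of a smooth, real, even bump supported in $|\omega|\le1/2$. It is the Fourier transform of an even probability density. Hence $\|S\|_{\mathcal A}=1$, and $\mathrm{gTV}(S(2^{-j}\mathrm D)\kappa)\le1$ by (6). For large $L$, the filter $F=S+G$ has all the required properties. ■

Positive filters are at most second-order accurate (Korovkin, 1960). This is the source of the number $2$ in $d/(d+2)$.

## 4. Contractions of the gTV Norm

From now on, the family has order $r$, assumption (D) holds, and

$$
p_*<p<1,\qquad p_*=\frac d{d+\rho}=\max\Big\{\frac d{d+2r},\frac{2d}{2s+d}\Big\}.
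$$

We set $\beta=d(1-p)/p$, so that $0<\beta<\rho$.

### 4.1 The Contraction Theorem

We describe a smoothing operator by continuous weights $W_j:\mathbb T^d\to(0,1]$, $j\ge0$. The operator nearly preserves the details of scale $2^{-j}$ where $W_j$ is small, and removes them where $W_j=1$.

**Theorem 6 (Adaptive contraction).** There are constants $c>0$, $\gamma\in(0,1/4]$ with $(1+\gamma\sqrt d)^{\beta+1}\le2$, and an integer $j_1>j_0$, with the following property. Let $J_1=J-j_1$, and suppose that, for all $j,x,z$,

$$
W_j=1\ \text{ if }j\ge J_1,\qquad 2^{-\gamma}\le\frac{W_{j+1}(x)}{W_j(x)}\le2^\beta,\qquad \frac{W_j(x)}{W_j(z)}\le(1+\gamma2^j|x-z|)^{\beta+1}. \tag{10}
$$

Let $V=\sum_j2^{jd}\operatorname{vol}\{W_j<1\}$. Then there is a linear operator $\mathrm U$, whose outputs have degree at most $2^{J_1}$, such that

1. $\|\mathrm U\varphi\|_{\mathcal B}\lesssim\sqrt V\,\|\varphi\|_X$ for all continuous $\varphi$;
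2. $\|\psi-\mathrm U\psi\|_{\mathcal B}\lesssim W_n(z)$ for every molecule $\psi$ of level $n$ and center $z$;
3. $\mathrm{gTV}\big(\mathrm U\{\kappa(\cdot-z)\}\big)\le1-c\,W_{n(\kappa)}(z)$ for all $\kappa\in\mathcal K$ and $z\in\mathbb T^d$.

The proof is in Appendix B. Item 1 says that $\mathrm U$ behaves like an operator of rank $V$. Items 2 and 3 say that, whenever $\mathrm U$ moves a kernel, it saves a proportional amount of penalty. The leading constant $1$ in Item 3 is essential. It would be lost if we replaced the gTV norm by an equivalent norm.

### 4.2 Comparison with Band-Limited Expansions

A *cell* is the set of pairs $(\kappa,z)$ such that $n(\kappa)=n$ and $z$ lies in a given dyadic cube of side $2^{-n}$. We write $[\varphi]_H$ for $\varphi$ clipped to $[-H,H]$.

**Theorem 7.** There is a constant $A\ge1$, independent of $H$ and $\sigma$, such that the following holds on the event of Proposition 3(c), for all $\lambda\ge A\lambda_0$. Let $f_\circ=\sum_ia_i\psi_i$ be a finite sum of molecules of degree at most $2^{J_0}$, with levels $n_i$, centers $z_i$, and $0<|a_i|\le H2^{-n_id/2}$. Set

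$$\mathcal E=\|f-f_\circ\|_X^2+\lambda^{2-p}\sum_i|a_i|^p.$$

Then:

**(a)** $\|f_\lambda-f\|_X^2\lesssim\mathcal E$.

**(b)** If $|f|\le H$, then $\|[f_\lambda]_H-f\|_2^2\lesssim\mathcal E+\|f-f_\circ\|_2^2$.

**(c)** Outside a union of $O(\mathcal E/\lambda^2)$ cells, $|\mu_\lambda|$ has mass $O(\mathcal E/\lambda)$.

**Proof**

*Choice of the weights.* Let $w_i=(\lambda/|a_i|)^{1-p}$ and

$$
D_i(j,x)=2^{-j}+2^{-n_i}+\gamma|x-z_i|,\qquad \Phi_i=(2^jD_i)^\beta\,(2^{n_i}D_i)^\gamma.
$$

We define

$$
W_j(x)=\min\Big\{1,\ \max\big\{2^{\beta(j-J_1)},\ \min_iw_i\Phi_i(j,x)\big\}\Big\}.
$$

When $j$ increases by one, $D_i$ is multiplied by a factor in $[1/2,1]$. Also, $D_i(j,x)\le(1+\gamma2^j|x-z|)D_i(j,z)$. Hence each $\Phi_i$ satisfies the last two conditions in (10). These conditions are stable under minima and maxima, so that $W$ satisfies (10).

To bound $V$, note that $W_j(x)<1$ forces $w_i\Phi_i(j,x)<1$ for some $i$. Fix $i$ and group such pairs $(j,x)$ by the integer $\ell$ with $2^{-\ell}\le D_i<2^{1-\ell}$. Then $\ell\le n_i$, the point $x$ lies in a set of volume $O(2^{-\ell d})$, and $2^{j-\ell}<(w_i2^{\gamma(n_i-\ell)})^{-1/\beta}$. Summing first over $j$ and then over $\ell$, we get

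$$
V\lesssim\sum_i\sum_{\ell\le n_i}\big(w_i2^{\gamma(n_i-\ell)}\big)^{-d/\beta}\lesssim\sum_iw_i^{-d/\beta}=\lambda^{-p}\sum_i|a_i|^p. \tag{11}
$$

Next, $|a_i|/\lambda\le(H/\sigma)2^{(J-n_i)d/2}$ and $(1-p)d/2\le\beta$. Therefore,

$$
2^{-\beta(J-n_i)}\lesssim w_i. \tag{12}
$$

As $\Phi_i(n_i,z_i)=2^{\beta+\gamma}$, it follows that $W_{n_i}(z_i)\lesssim w_i$. We introduce the weighted masses

$$
Q_\circ=\sum_i|a_i|W_{n_i}(z_i),\qquad Q_\lambda=\int W_{n(\kappa)}(z)\,\mathrm d|\mu_\lambda|(\kappa,z).
$$

So far, we have shown that $\lambda^2V+\lambda Q_\circ\lesssim\mathcal E$.

*The optimality condition.* Let $e=f_\lambda-f_\circ$. Differentiate the objective in (5) along the segment from $\mu_\lambda$ to any measure that represents $f_\circ$. This gives

$$
\|e\|_X^2\le\langle f-f_\circ,e\rangle_X+\langle\epsilon,e\rangle_X+\lambda\big(\mathrm{gTV}(f_\circ)-\|\mu_\lambda\|_{\mathcal M}\big). \tag{13}
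$$

Write $f_\circ=\mathrm Uf_\lambda-\mathrm Ue+(f_\circ-\mathrm Uf_\circ)$. All three terms have degree at most $2^{J_0}$. We apply Item 3 of Theorem 6 to the first term, and Items 1 and 2 with Proposition 3(a) to the other two. The result is

$$
\mathrm{gTV}(f_\circ)\le\|\mu_\lambda\|_{\mathcal M}-cQ_\lambda+C\sqrt V\|e\|_X+CQ_\circ.
$$

For the noise term, Items 1 and 2 give

$$
|\langle\epsilon,e\rangle_X|\lesssim\lambda_0\big(\|\mathrm Ue\|_{\mathcal B}+\|e-\mathrm Ue\|_{\mathcal B}\big)\lesssim\lambda_0\big(\sqrt V\|e\|_X+Q_\lambda+Q_\circ\big).
$$

The constants in the last two displays do not involve $H$ or $\sigma$. If $A$ is large enough, (13) becomes

$$
\|e\|_X^2+\tfrac c2\lambda Q_\lambda\le\big(\|f-f_\circ\|_X+C\lambda\sqrt V\big)\|e\|_X+C\lambda Q_\circ.
$$

Hence $\|e\|_X^2+\lambda Q_\lambda\lesssim\mathcal E$, which proves (a).

*Proof of (b).* By (10), $W_n\ge2^{-\beta(J-n)}$ for $n\le J$. Thus, (7) yields

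$$\|e-\mathrm Re\|_1\lesssim h^{d/2}(Q_\lambda+Q_\circ)\lesssim\mathcal E/\sigma.$$

Pointwise, we have

$$
|[f_\lambda]_H-f|\le|f_\circ-f|+|\mathrm Re|+\min\{2H,|e-\mathrm Re|\}.
$$

We square, integrate, and use $\|\mathrm Re\|_2\lesssim\|e\|_X$.

*Proof of (c).* Select the cells on whose cube $W_n<1/2$ at some point. By (10) and the choice of $\gamma$, we have $W_n<1$ on the whole cube. There are thus at most $V$ such cells. The mass outside them is at most $2Q_\lambda$. ■

## 5. Multiple-Kernel Regression

We now state the main result. A finite expansion $f_*=\sum_ia_i\kappa_i(\cdot-z_i)$, with $\kappa_i\in\mathcal K$, is *$H$-bounded* if $\|f_*\|_\infty\le H$ and $|a_i|2^{n(\kappa_i)d/2}\le H$ for all $i$. The second condition bounds the height of each term. The centers, the signs and the number of terms are unrestricted.

**Theorem 8 ($\ell_p$ oracle inequality).** Assume (D) and (N). Let the multiscale family have order $r$ (one may always take $r=1$), and let $p_*<p<1$. With probability at least $1-1/M$, the following holds for all $\lambda\ge A\lambda_0$, all solutions of (5), and all $H$-bounded expansions $f_*$:

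$$
\|f_\lambda-f\|_X^2\lesssim\mathcal E_*:=\|f-f_*\|_X^2+\lambda^{2-p}\sum_i|a_i|^p. \tag{14}
$$

Outside a union of $O(\mathcal E_*/\lambda^2)$ cells, $|\mu_\lambda|$ has mass $O(\mathcal E_*/\lambda)$. If $|f|\le H$, we also have

$$\|[f_\lambda]_H-f\|_2^2\lesssim\mathcal E_*+\|f-f_*\|_2^2.$$

**Proof** We may assume that all $a_i\neq0$. Let $f_\circ=\Pi_{J_0-1}f_*$. Its terms have degree at most $2^{J_0-1}$ and are molecules up to a constant factor, so that Theorem 7 applies. We have $\|f_*-f_\circ\|_\infty\lesssim H$. By (7) and (12),

$$
\|f_*-f_\circ\|_*\lesssim h^{d/2}\sum_i|a_i|\,2^{-\beta(J-n(\kappa_i))}\lesssim\sigma^{-1}\lambda^{2-p}\sum_i|a_i|^p.
$$

The product of these two bounds controls both $\|f_*-f_\circ\|_X^2$ and $\|f_*-f_\circ\|_2^2$. Hence these quantities, and $\mathcal E$, are $O(\mathcal E_*)$. The three claims follow from Theorem 7. ■

For $r=1$, the constants depend on the family only through $s,b,C_0$ and $k_0$. One may therefore add any number of kernels that satisfy (4) without degrading the guarantee.

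The next result shows that the estimator adapts to unknown and spatially inhomogeneous smoothness. Let $(\theta_\nu)$ be the coefficients of $f$ in the periodized Meyer wavelet basis (Meyer, 1992).

**Corollary 9 (Adaptivity).** Let the family and $p$ be as in Theorem 8. Let the $x_m$ be i.i.d. with a density between $c_->0$ and $c_+$, and independent of the noise, which satisfies (N). Let $J$ be the largest integer with $c_-Mh^d\ge16\log M$, and take $\lambda=A\lambda_0$. Suppose that $0<t<d/p-d/2$, that $|f|\le H$, and that

$$
\#\{\nu:|\theta_\nu|>\eta\}\le\Gamma\eta^{-q}\quad\text{for all }\eta>0,\qquad q=\frac{2d}{2t+d}. \tag{15}
$$

Then, for large $M$ and with $C$ depending also on $t,\Gamma,H$ and $\sigma$,

$$
\mathbb E\,\|[f_\lambda]_H-f\|_2^2\le C\Big(\frac{\log M}M\Big)^{2t/(2t+d)}.
$$

**Proof** By Chernoff's bound, (D) holds with $c_1=c_-/2$ and $c_2=2c_+$, except with probability at most $2/M$. The failure events contribute $O(H^2/M)$ to the risk.

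Meyer wavelets are band-limited, and they are molecules up to a constant factor (Proposition 11 below). At level $j$, we have $|\theta_\nu|\lesssim H2^{-jd/2}$. Let $f_\circ$ retain the terms with $|\theta_\nu|>\lambda$ and degree at most $2^{J_0}$. A term of higher degree has $|\theta_\nu|\lesssim Hh^{d/2}\lesssim\lambda$, so every discarded coefficient is $O(\lambda)$. Since $p<q<2$, dyadic summation in (15) gives

$$
\|f-f_\circ\|_2^2+\lambda^{2-p}\sum_{|\theta_\nu|>\lambda}|\theta_\nu|^p\lesssim\lambda^{2-q}.
$$

Moreover, $\mathbb E\|f-f_\circ\|_X^2\le c_+\|f-f_\circ\|_2^2$. We conclude by Theorem 7(b), since $2-q=4t/(2t+d)$. ■

Condition (15) holds on every ball of $B^t_{u,\infty}$ with $u>q$, including $u<1$. Indeed, the number of level-$j$ coefficients above $\eta$ is then $O(\min\{2^{jd},\eta^{-u}2^{-j(ut+ud/2-d)}\})$, and these numbers sum to $O(\eta^{-q})$.

For Gaussian noise, no estimator beats $M^{-2t/(2t+d)}$ on the Hölder balls contained in these classes (Stone, 1982). Thus, the rate is minimax up to the logarithm. As $p\downarrow p_*$, the admissible range fills $0<t<\min\{s,d/2+2r\}$.

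Finally, the threshold $d/(d+2)$ is not an artifact of the proof.

**Theorem 10 (Sharpness).** For every $d$, there is a family of $O(J)$ trigonometric polynomials that is multiscale for all $s$ and $b$, contains $f(x)=\cos(2\pi x\cdot\mathbf e_1)$ at level $0$, and has the following property.

Let the samples form a regular grid that satisfies (D), with $2^{J'}$ points per axis and $J'\ge J+4$. Assume (N), and let $J$ be large, depending on $\sigma$. There are constants $A',c'>0$ such that, with probability at least $1-1/M$, every solution of (5) with $A'\lambda_0\le\lambda\le1$ satisfies

$$
\|f_\lambda-f\|_X^2\ge c'\lambda^{2-d/(d+2)}.
$$

Taking $f_*=f$ and $\lambda$ a fixed large multiple of $\lambda_0\to0$, we see that (14) fails for $p<d/(d+2)$, whatever the constants. The proof is in Appendix C. In that example, the penalty prefers an infinite cascade of ever finer kernels to the one-term representation of $f$.

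## 6. Examples of Multiscale Families

The molecule condition can be checked in the Fourier domain.

**Proposition 11.** Suppose that $k:\mathbb R^d\to\mathbb R$ satisfies

$$|\partial^\alpha\hat k(\omega)|\le C(1+|\omega|)^{-s-|\alpha|}\quad\text{for }|\alpha|\le\lceil b\rceil+d+1.$$

Then the periodization of $2^{nd/2}k(2^n\cdot)$ is a molecule of level $n$ and center $0$, with $C_0$ depending only on $C,d,s$ and $b$.

**Proof** Its $j$th block is the periodization of $2^{-nd/2}2^{-s(j-n)_+}2^{jd}u(2^j\cdot)$, where

$$\hat u(\omega)=2^{s(j-n)_+}\big(\chi(\omega)-\chi(2\omega)\big)\hat k(2^{j-n}\omega).$$

For $j=0$, the term $\chi(2\omega)$ is omitted. The function $\hat u$ is supported in the unit ball and has uniformly bounded derivatives. Hence $|u(x)|\lesssim(1+|x|)^{-b-d-1}$, and (4) follows. ■

*Gaussian kernels* at the $J+1$ dyadic widths form a multiscale family for every $s$. Thus, $p_*=d/(d+2)$, and the adaptive range is $t<d/2+2$.

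*Bessel potentials*, with $\hat k(\omega)=(1+|\omega|^2)^{-s/2}$ and $s>d$, are admissible kernels in the sense of Aziznejad and Unser (2021). At dyadic widths, they give the range $t<\min\{s,d/2+2\}$. One may also mix orders from a compact subset of $[s,\infty)$, and compose the kernels with matrices from a compact set of invertible matrices.

To go below $d/(d+2)$, we use kernels that are closed under a semigroup of higher order. Fix an integer $r\ge2$. For $h^{2r}\le\tau<\infty$, let $\kappa_\tau$ have the Fourier coefficients

$$
\phi(\tau)\,\mathrm e^{-\tau|\omega|^{2r}},\qquad\phi(\tau)=\min\{\tau,1\}^{d/(4r)},
$$

and let $\kappa_\infty=1$. The level of $\kappa_\tau$ is $n$ if $2^{-2r(n+1)}<\tau\le2^{-2rn}$, and $0$ if $\tau>1$.

**Proposition 12.** The set $\{\kappa_\tau:h^{2r}\le\tau\le\infty\}$ is a multiscale family of order $r$, with $s=d+2r$ and $b=2r+2$. Consequently, Theorem 8 holds for it whenever $d/(d+2r)<p<1$.

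**Proof** The set is compact, and the second condition of Definition 2 holds with $\hat k_0=\mathrm e^{-|\omega|^{2r}}$. The molecule condition follows from Proposition 11 for $\tau\le1$. For $\tau>1$, it follows from the uniform decay of the Fourier coefficients.

Let $S=\mathrm e^{-\Lambda|\omega|^{2r}}$ with $\Lambda\ge1$, and set $\tau_j=\Lambda2^{-2rj}$. The function $S(2^{-j}\mathrm D)\kappa_\tau$ is $\kappa_{\tau+\tau_j}$ multiplied by $\phi(\tau)/\phi(\tau+\tau_j)\le1$. Its gTV norm is therefore at most $1$.

Let $Y_\xi=\mathrm e^{-\xi|\omega|^{2r}}(1-\chi)$. This function vanishes on $|\omega|\le1/2$, so that $\|Y_\xi\|_{\mathcal A}\lesssim\xi^{-2}$ for $\xi\ge1/2$. We take $F=S+G-Y_\Lambda$, with $G$ as in (9). It is supported in the unit ball and equals $1$ near the origin.

For finite $\tau$ of level $n$, put $\tau'=(\tau+\tau_j)/2\ge h^{2r}$ and $\xi=2^{2rj}\tau'$. Then

$$
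Y_\Lambda(2^{-j}\mathrm D)\kappa_\tau=\frac{\phi(\tau)}{\phi(\tau')}\,Y_\xi(2^{-j}\mathrm D)\kappa_{\tau'}.
$$

Here, $\phi(\tau)\lesssim\phi(\tau')$ and $\xi\gtrsim\max\{\Lambda,2^{2r(j-n)}\}$. By (6), this function has gTV norm $O(\Lambda^{-1}2^{-2r(j-n)_+})$. For $\tau=\infty$, it vanishes.

We obtain (8) by choosing first $\Lambda$ large, and then $L$ large in (9). Since $\|S\|_{\mathcal A}$ does not depend on $\Lambda$, these choices also keep $\|F\|_{\mathcal A}$ bounded independently of $\delta$ and $\beta'$. ■

**Remark 13.** The choice of widths and scaling matters. Suppose that one uses Bessel potentials of several orders, all with the same width and unit integral. Each of them is the convolution of the roughest one with a probability measure. By (6), the penalty is then exactly that of the roughest kernel alone, and the other kernels bring nothing.

## 7. Conclusion

We have shown that periodic multiple-kernel regression with a multiscale family satisfies an $\ell_p$ oracle inequality with $p<1$, although its penalty is convex and its dictionary is fully coherent. For smooth kernels, the exponent that holds for all such families is exactly $d/(d+2)$, the endpoint aside. Special families go below it.

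Our results concern the quadratic loss and a domain without boundary, and we have not optimized the constants. We leave open the endpoint $p=p_*$, the sharpness of the term $2d/(2s+d)$, and the best exponent for the Gaussian family.

## Appendix A. Proof of Proposition 3

**Part (a).** We use Wiener's local inversion lemma (see Rudin, 1962). Since $\hat k_0(0)\ne0$, there are $u\in L_1(\mathbb R^d)$ and an integer $j'\ge0$ such that $\hat u\hat k_0=1$ on $|\omega|\le2^{-j'}$. We may take $u$ real. Let $j_0\ge j'+3$.

Only the blocks $\Delta_j\varphi$ with $j\le J_0+1$ can be nonzero. For such $j$, let $n=j+j'\le J$, and let $\kappa$ be the periodization of $2^{nd/2}k_0(2^n\cdot)$. Then

$$\Delta_j\varphi=\kappa*\big(2^{nd/2}\hat u(2^{-n}\mathrm D)\Delta_j\varphi\big).$$

Hence $\mathrm{gTV}(\Delta_j\varphi)\lesssim2^{jd/2}\|\Delta_j\varphi\|_1$, and we sum over $j$.

**Part (b).** We have $|\pi_j(x)|\lesssim2^{jd}(1+2^j|x|)^{-d-1}$. It follows that $\|\pi_j(\cdot-v)\|_*\lesssim(1+2^jh)^d$, uniformly in $v$. If $\varphi$ has degree at most $2^j$, then $\varphi=\pi_{j+1}*\varphi$, so that

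$$
\|\varphi\|_*\lesssim(1+2^jh)^d\|\varphi\|_1. \tag{16}
$$

Together with (4) and $s>d$, this gives

$$
\|\psi-\Pi_{J_0-1}\psi\|_*\le\sum_{j\ge J_0}\|\Delta_j\psi\|_*\lesssim2^{-nd/2}2^{-s(J-n)}.
$$

This is the first half of (7).

Next, we construct a quadrature rule by the duality method of Mhaskar et al. (2001). Let $\varphi$ have degree at most $2^{J_0+1}$. By (16) and Bernstein's inequality,

$$
h^d\sum_I\operatorname{osc}_I\varphi\le C_d\,h\|\nabla\varphi\|_1\le C_d'\,2^{-j_0}\|\varphi\|_1.
$$

For large $j_0$, the right-hand side is at most $\frac12\|\varphi\|_1$. Then

$$\|\varphi\|_1\le2h^d\sum_I\inf_I|\varphi|\le\frac2{c_1M}\sum_m|\varphi(x_m)|.$$

By the Hahn–Banach theorem, there are weights $|\nu_m|\le2/(c_1M)$ such that $\int\varphi=\sum_m\nu_m\varphi(x_m)$ for all such $\varphi$. We define

$$
\mathrm R\varphi=\sum_m\nu_m\varphi(x_m)\,\pi_{J_0}(\cdot-x_m).
$$

If $\varphi$ has degree at most $2^{J_0-1}$, the quadrature is exact and $\mathrm R\varphi=\Pi_{J_0}\varphi=\varphi$. In general, $\|\mathrm R\varphi\|_1\lesssim\|\varphi\|_*$. Since $\psi-\mathrm R\psi=(\mathrm{Id}-\mathrm R)(\psi-\Pi_{J_0-1}\psi)$, the second half of (7) follows from the first.

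Finally, $\sum_m|\nu_m||\pi_{J_0}(x-x_m)|\lesssim1$ and $\|\pi_{J_0}\|_1\lesssim1$. The Cauchy–Schwarz inequality then gives $\|\mathrm R\varphi\|_2\lesssim\|\varphi\|_X$.

**Part (c).** We may assume that $\|\varphi\|_{\mathcal B}<\infty$. Then $\sum_j\Delta_j\varphi$ converges uniformly, and it suffices to bound each block.

For $j\le J$, we have $\langle\epsilon,\Delta_j\varphi\rangle_X=\int Z_j\,\Delta_j\varphi$, where $Z_j(v)=\langle\epsilon,\pi_{j+1}(\cdot-v)\rangle_X$. Each $Z_j(v)$ is sub-Gaussian, with variance proxy

$$\frac{\sigma^2}M\|\pi_{j+1}(\cdot-v)\|_X^2\lesssim\frac{\sigma^22^{jd}}M.$$

By Bernstein's inequality, $\|Z_j\|_\infty$ is at most twice the maximum of $|Z_j|$ on a grid of $O(2^{jd})$ points. These grids have $O(M)$ points in total. With probability at least $1-1/(2M)$, a union bound gives

$$\|Z_j\|_\infty\lesssim\sigma2^{jd/2}\sqrt{\log M/M}\le\lambda_0v_j\quad\text{for all }j\le J.$$

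For $j>J$, we use a union bound over the cubes $I$ and over the sign patterns in each cube. By (D), with probability at least $1-1/(2M)$, we have $\sum_{x_m\in I}|\epsilon_m|\lesssim\sigma Mh^d$ for all $I$. By (16),

$$
|\langle\epsilon,\Delta_j\varphi\rangle_X|\lesssim\sigma\|\Delta_j\varphi\|_*\lesssim\sigma(2^jh)^d\|\Delta_j\varphi\|_1=\lambda_0v_j\|\Delta_j\varphi\|_1. \qquad ■
$$

## Appendix B. Proof of Theorem 6

Fix $\beta'\in(\beta,\rho)$, and let $F$ be a filter from Definition 4. We shall choose $\delta$ (and hence $F$) first, then $\gamma$, and then $j_1$. Unless stated otherwise, the constants below may depend on $F$ but not on $\gamma$ or $j_1$.

Let $F_j=F(2^{-j}\mathrm D)$, $E_0=F_0$ and $E_j=F_j-F_{j-1}$. Note that $\Pi_{j+1}E_j=E_j$. By the remark after Definition 1, $E_j\psi$ obeys the bound (4), up to a constant, for every molecule $\psi$. We define

$$
\mathrm T\varphi=\sum_{0\le j<J_1}\Pi_{j+1}\big[(1-W_j)E_j\varphi\big],\qquad\mathrm U=\mathrm T\mathrm R.
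$$

**Item 1.** By (3),

$$\|\mathrm T\varphi\|_{\mathcal B}\lesssim\sum_{j<J_1}2^{jd/2}\|(1-W_j)E_j\varphi\|_1.$$

We apply the Cauchy–Schwarz inequality in $x$ and then in $j$, and use $\sum_j\|E_j\varphi\|_2^2\lesssim\|\varphi\|_2^2$. This gives $\|\mathrm T\varphi\|_{\mathcal B}\lesssim\sqrt V\|\varphi\|_2$, and Item 1 follows from Proposition 3(b).

The same display gives $\|\mathrm T\varphi\|_{\mathcal B}\lesssim2^{J_1d/2}\|\varphi\|_1$. Let $\psi$ be a molecule of level $n$ and center $z$, and put $w=W_n(z)$. By (10), $w\ge2^{-\beta(J-n)}$. Hence, by (7),

$$
\|\mathrm T\psi-\mathrm U\psi\|_{\mathcal B}\lesssim2^{-j_1d/2}\,w. \tag{17}
$$

**Item 2.** For each $j$, write $\ell=|j-n|$ and $\xi(x)=2^{\min(j,n)}|x-z|$. Set $\Theta_j=2^{\gamma\ell}$ for $j\le n$, and $\Theta_j=2^{\beta\ell}$ for $j>n$. We claim that

$$
W_j(x)\le\Theta_j(1+\xi)^{\beta+1}w. \tag{18}
$$

For $j\le n$, this follows from (10) by moving first from $x$ to $z$ and then from level $j$ to level $n$. For $j>n$, we make the two moves in the opposite order.

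Let $2\theta=\min\{d/4,\ s-d/2-\beta,\ 2\}>0$. Since $\gamma\le1/4$ and $\beta+2\le b$, the molecule bound gives

$$
2^{jd/2}\,\Theta_j\int(1+\xi)^{\beta+2}|E_j\psi|\lesssim2^{-2\theta\ell}. \tag{19}
$$

As $W_j=1$ for $j\ge J_1$, we have $\psi-\mathrm T\psi=\sum_{j\ge0}\Pi_{j+1}[W_jE_j\psi]$. Therefore,

$$\|\psi-\mathrm T\psi\|_{\mathcal B}\lesssim\sum_{j\ge0}v_j\|W_jE_j\psi\|_1.$$

The terms with $j\le J$ sum to $O(w)$, by (18) and (19). Those with $j>J$ sum to $O(2^{-(s-d/2)(J-n)})=O(w)$, because $s>d$. Together with (17), this proves Item 2.

**Item 3, with frozen weights.** Let $g=\kappa(\cdot-z)$ have level $n$, and keep the notation above with $\psi=g$. We replace the weights by the nondecreasing sequence

$$
\widetilde W_j=\min_{j\le i\le n}W_i(z)\quad(j\le n),\qquad\widetilde W_j=\max_{n\le i\le j}W_i(z)\quad(j\ge n).
$$

By (10), it satisfies $\widetilde W_n=w$ and $\widetilde W_j=1$ for $j\ge J_1$, as well as

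$$
2^{-\beta\ell}w\le\widetilde W_j\le\Theta_jw,\qquad2^{-\gamma\ell}\le W_j(z)/\widetilde W_j\le2^{\gamma\ell}. \tag{20}
$$

Summation by parts gives

$$
\widetilde g:=\sum_{j<J_1}(1-\widetilde W_j)E_jg=\sum_{j<J_1}(\widetilde W_{j+1}-\widetilde W_j)F_jg.
$$

The coefficients on the right are nonnegative and sum to $1-\widetilde W_0$.

For $j\le J_0$, Proposition 3(a) and (4) give

$$\mathrm{gTV}(F_jg)\lesssim C_1\sum_{i\le j+1}2^{(i-n)d/2},$$

with a constant that does not depend on $F$. Hence there is an integer $L_1\ge1$, *independent of $\delta$*, such that $\mathrm{gTV}(F_jg)\le1/2$ whenever $j\le n-L_1$. For the other indices, we use (8). With $n'=(n-L_1+1)_+$, we obtain

$$
\mathrm{gTV}(\widetilde g)\le1-\widetilde W_0-\tfrac12(\widetilde W_{n'}-\widetilde W_0)+\delta\sum_{j\ge0}(\widetilde W_{j+1}-\widetilde W_j)\,2^{-\beta'(j-n)_+}.
$$

In the last sum, the terms with $j<n$ add up to at most $w$. By (20), the others add up to at most $w\sum_{\ell\ge0}2^{\beta(\ell+1)-\beta'\ell}$. Also, $\widetilde W_{n'}\ge2^{-\beta L_1}w$. We set $c=2^{-\beta L_1}/8$ and choose $\delta$ small in terms of $c,\beta,\beta'$. Then

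$$
\mathrm{gTV}(\widetilde g)\le1-3cw. \tag{21}
$$

The filter $F$ is now fixed.

**Item 3, error due to freezing.** By (10) and (20),

$$
\big|\log\big(W_j(x)/\widetilde W_j\big)\big|\le\gamma\ell+(\beta+1)\gamma2^j|x-z|\lesssim\gamma2^\ell(1+\xi).
$$

For positive $\alpha,\alpha'$ and $0<\theta\le1$, we have $|\alpha-\alpha'|\le\max\{\alpha,\alpha'\}\,|\log(\alpha/\alpha')|^\theta$. Combining this with (18) and (20), we get

$$
|W_j(x)-\widetilde W_j|\lesssim\gamma^\theta\,2^{\theta\ell}\,\Theta_j(1+\xi)^{\beta+2}\,w.
$$

Now, $\mathrm Tg-\widetilde g=\sum_{j<J_1}\Pi_{j+1}[(\widetilde W_j-W_j)E_jg]$. By (3), (19), and Proposition 3(a),

$$
\mathrm{gTV}(\mathrm Tg-\widetilde g)\lesssim\gamma^\theta w\sum_j2^{-\theta|j-n|}\lesssim\gamma^\theta w.
$$

We choose $\gamma\le1/4$ so small that this is at most $cw$ and that $(1+\gamma\sqrt d)^{\beta+1}\le2$. By (17) and Proposition 3(a), we can then choose $j_1>j_0$ so large that $\mathrm{gTV}(\mathrm Tg-\mathrm Ug)\le cw$. Adding these two bounds to (21) gives $\mathrm{gTV}(\mathrm Ug)\le1-cw$. ■

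## Appendix C. Proof of Theorem 10

**The family.** Let $\eta=3^{-2-d/2}$ and $\varphi_\ell(x)=\cos(2\pi3^\ell x\cdot\mathbf e_1)$, so that $f=\varphi_0$. Choose $\hat k$ smooth, real and even, supported in the balls of radius $1/2$ around $\pm\mathbf e_1$ and $\pm3\mathbf e_1$, with $\hat k(\mathbf e_1)=1$ and $\hat k(3\mathbf e_1)=-\eta$. The family consists of

- the kernels $\kappa_\ell$ with Fourier coefficients $3^{-\ell d/2}\hat k(3^{-\ell}\omega)$ and level $\lceil\log_23^\ell\rceil$, for $1\le3^\ell\le2^J$;
- the low-pass kernels of Definition 2, with $\hat k_0=\delta_0\chi$ for a small constant $\delta_0>0$;
- the function $\varphi_0$, at level $0$.

It is multiscale by Proposition 11. All kernels have degree at most $4\cdot2^J$. On their span, the empirical inner product therefore equals that of $L_2$.

Let $L$ be the smallest integer with $3^{-L(2+d)}\le\lambda/2$. Since $\lambda\ge\sigma h^{d/2}$, we have $16\cdot3^L\le2^J$ for large $J$.

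**A cheap approximation of $f$.** Place the total mass $1$ uniformly on the hyperplanes $x\cdot\mathbf e_1=i/(2\cdot3^\ell)$, $0\le i<2\cdot3^\ell$, with the signs $(-1)^i$. The Fourier coefficients of this measure equal $1$ at the odd multiples of $3^\ell\mathbf e_1$ and vanish elsewhere. Its convolution with $\kappa_\ell$ is therefore $2\cdot3^{-\ell d/2}(\varphi_\ell-\eta\varphi_{\ell+1})$. It follows that the function

$$
f^L=\varphi_0-\eta^L\varphi_L=\sum_{\ell<L}\eta^\ell(\varphi_\ell-\eta\varphi_{\ell+1})
$$

satisfies

$$\mathrm{gTV}(f^L)\le\frac12\sum_{\ell<L}9^{-\ell}=\frac9{16}(1-9^{-L}).$$

**A dual certificate.** Let $\alpha_\ell=\frac98(1-9^{\ell-L-1})$ for $\ell\le L$, and $\alpha_\ell=0$ for $\ell>L$. For $\ell\le L$, we have $\alpha_\ell\ge\alpha_{\ell+1}\ge0$ and $\alpha_\ell-\alpha_{\ell+1}/9=1$. We set

$$\zeta=\sum_{\ell\le L}\alpha_\ell\,3^{\ell d/2}\varphi_\ell,$$

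so that $\|\zeta\|_2\lesssim3^{Ld/2}$. With $\vartheta=2\pi3^\ell z\cdot\mathbf e_1$,

$$
\langle\zeta,\kappa_\ell(\cdot-z)\rangle=(\alpha_\ell-\alpha_{\ell+1})\cos\vartheta+\alpha_{\ell+1}\big(\cos\vartheta-\tfrac19\cos3\vartheta\big).
$$

The last bracket equals $\frac49(3\cos\vartheta-\cos^3\vartheta)$, whose absolute value is at most $8/9$. The correlation is thus at most $1$ in absolute value for $\ell\le L$, and it is zero for $\ell>L$.

The correlation of $\zeta$ with any shift of a low-pass kernel is $O(\delta_0)$, hence at most $1/2$ for small $\delta_0$. Its correlation with any shift of $\varphi_0$ is at most $9/16$. Finally,

$$
\langle\zeta,f\rangle-\mathrm{gTV}(f^L)\ge\tfrac9{16}(1-9^{-L-1})-\tfrac9{16}(1-9^{-L})=\tfrac12\,9^{-L}.
$$

**The lower bound.** Call a kernel *fine* if it is some $\kappa_\ell$ with $\ell>L$, or a low-pass kernel with $2^n>3^L$. All other kernels have degree at most $4\cdot3^L$. Let $Q$ be the mass of $|\mu_\lambda|$ on the fine kernels, and let $e=f_\lambda-f$. The certificate gives $\|\mu_\lambda\|_{\mathcal M}\ge\langle\zeta,f_\lambda\rangle+Q/2$, so that

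$$
\|\mu_\lambda\|_{\mathcal M}-\mathrm{gTV}(f^L)\ge\tfrac12\,9^{-L}+\tfrac12Q-C3^{Ld/2}\|e\|_2.
$$

The blocks $\Delta_je$ with $2^j\ge16\cdot3^L$ come from fine kernels only. Hence $\|e\|_{\mathcal B}\lesssim3^{Ld/2}\|e\|_2+Q$. Moreover,

$$
\|f-f^L\|_{\mathcal B}\lesssim9^{-L},\qquad\tfrac12\|f-f^L\|_2^2=\tfrac14\,9^{-L}3^{-L(2+d)}\le\tfrac18\lambda9^{-L}.
$$

Comparing the objective (5) at $f_\lambda$ and at $f^L$, we find that

$$
\lambda\big(\|\mu_\lambda\|_{\mathcal M}-\mathrm{gTV}(f^L)\big)\le\langle\epsilon,e+f-f^L\rangle_X+\tfrac12\|f-f^L\|_2^2.
$$

On the event of Proposition 3(c), and for $A'$ large, the noise term is at most $\frac\lambda4\big(3^{Ld/2}\|e\|_2+Q+9^{-L}\big)$. After collecting terms, we get $\frac18\,9^{-L}\lesssim3^{Ld/2}\|e\|_2$. By the minimality of $L$,

$$
\|e\|_X^2=\|e\|_2^2\gtrsim3^{-L(d+4)}\gtrsim\lambda^{(d+4)/(d+2)}=\lambda^{2-d/(d+2)}. \qquad ■
$$
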